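# NONLINEAR PERMANENT IMPACT AND TIME VARYING LIQUIDITY CAN MAKE ALMOST THE WHOLE EMBEDDED MEAN VARIANCE FRONTIER SPURIOUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The embedding technique replaces a continuous time mean-variance (MV) problem by a family of quadratic target problems. Some of the resulting points may be spurious, that is, optimal for no positive weighting of the two criteria. Tse, Forsyth and Li showed that a convex hull test removes exactly these points, although it removed none in their trade execution example. We ask how much the test can remove in trade execution. We consider bounded adapted selling rates, a driftless geometric Brownian motion, and a temporary impact which may depend on time; unsold shares are discarded. If the permanent impact is linear, the test removes at most the no-trade point. For every continuous, nonnegative, nonlinear permanent impact function, we construct markets in which the variances of the surviving points, rescaled to $[0,1]$, are arbitrarily close to any prescribed closed subset containing $0$ and $1$. Thus the test can remove all but an arbitrarily small part of the variance range, although every removed point is Pareto optimal. For nonlinear power law permanent impact, this already happens with the usual temporary impact function if its coefficients change twice during trading.

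**Key words.** mean variance, embedding, spurious points, scalarization, optimal trade execution, permanent price impact

**AMS subject classifications.** 90C29, 91G80, 93E20

## 1. Introduction

This paper studies which parts of a mean-variance (MV) trade execution frontier survive the removal of spurious points.

A trader selling a large position moves the price in two ways. Temporary impact lowers the price of the shares being sold now, and permanent impact lowers the price of all later sales. Patience can reduce these costs, but it leaves the position exposed to the market. The trader therefore balances the mean $E$ of the final cash against its variance $V$.

The embedding technique of [6, 11] makes this problem accessible to dynamic programming. It minimizes the expected squared distance between the final cash and a target, and then varies the target. The resulting set $\mathcal Y_Q$ of MV points contains the set $\mathcal Y_P$ of scalarization optimal points (SOPs). Tse, Forsyth and Li [10] call the remaining points *spurious*, and prove that a supporting line test on $\mathcal Y_Q$ recovers exactly $\mathcal Y_P$. Dang, Forsyth and Li [4] analyze this test under discrete sampling of the target.

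These results do not say what the test removes. In the computation of [10, §7.5] it removes nothing. The authors nevertheless expect gaps for some parameters, because the temporary impact makes revenue nonlinear in the control. One may hope to improve their results for execution problems, by showing that the test is unnecessary, or at least that it preserves a fixed share of the frontier. When liquidity may vary in time, as it does for example in [1], we determine exactly which permanent impact functions allow such an improvement.

Our results, for the model of §2, are the following.

- With linear permanent impact, no embedded point other than $(0,0)$ is spurious, whatever the temporary impact (Theorem 4.2). This is the easy half.
- With any fixed nonlinear permanent impact, execution problems with time dependent temporary impact approximate a one period Gaussian portfolio problem with an arbitrary continuous reward for risk (Theorem 5.4).
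- Consequently the rescaled variances of the SOPs can approximate any closed subset of $[0,1]$ containing the endpoints (Theorem 6.1). The endpoint condition is necessary.
- For every power law permanent impact with exponent other than one, almost the whole variance range can be spurious with the temporary impact function of [10], if its coefficients differ between three periods (Theorem 7.1).

Linear permanent impact is also the classical condition against price manipulation [5]. Here it arises in a problem without purchases. Convexity was used for MV execution in a discrete time arithmetic model in [7]. Expected execution cost is known to lose convexity under nonlinear transient impact [2], and under linear permanent impact with a time dependent coefficient [8]. Our construction uses the latter mechanism: changing liquidity steers the trader between portions of one fixed impact function which have different slopes. A nonconvex expected cost does not by itself describe the MV frontier, since strategies can adapt to prices, randomize, and discard shares. Our lower bounds cover all such strategies.

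The examples use small orders, small volatility, and time dependent temporary impact. We do not settle the case of nonlinear permanent impact with all coefficients constant.

## 2. Optimal Trade Execution Model

Fix a maximal selling rate $\bar u>0$ and a continuous *permanent impact function* $h:[0,\bar u]\to[0,\infty)$ with $h(0)=0$. We call $h$ linear if $h(u)=\kappa u$ for some $\kappa\ge0$.

**Definition 2.1.** A *market* consists of a horizon $T>0$, an inventory $\alpha>0$, a constant volatility $\sigma>0$, and a Borel temporary impact function $f:[0,T]\times[0,\bar u]\to(0,1]$ which is continuous and nonincreasing in its second argument.

Let $W$ be a Brownian motion. A *strategy* is a progressively measurable rate $u(t)\in[0,\bar u]$ for which the inventory $A(t)=\alpha-\int_0^t u$ stays nonnegative. Put

$$M(t)=e^{\sigma W(t)-\sigma^2t/2},\qquad H(t)=\int_0^t h(u(t'))\,dt'.$$

The market price is $S=Me^{-H}$, so that $dS=-h(u)S\,dt+\sigma S\,dW$. Shares left at $T$ are discarded, and the final cash is

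$$B=\int_0^T u(t)\,f(t,u(t))\,M(t)e^{-H(t)}\,dt. \tag{2.1}$$

Every strategy satisfies

$$0\le B\le \min\Big\{\alpha\max_tM(t),\ \bar u\int_0^TM(t)\,dt\Big\}. \tag{2.2}$$

**Remark 2.1 (Relation to [10]).** This is the model of [10] with zero drift and interest rate, $u=-v$, and $h(u)=-g(-u)$. We do not require strategies to be in feedback form, and we allow more general impact functions. In [10], $h$ is linear and

$$f(u)=(1-\kappa_s)\exp(-\kappa_tu^\beta), \tag{2.3}$$

with constants $0\le\kappa_s<1$, $\kappa_t\ge0$ and $\beta>0$.

## 3. Mean Variance Pareto Optimal Set

Let $\mathcal Y$ be the closure of the set of pairs $(\operatorname{Var}B,\mathbb EB)$. It is compact by (2.2). Let $E_{\rm top}$ be the largest mean in $\mathcal Y$, and $V_{\rm top}$ the smallest variance at that mean.

**Definition 3.1.** A point of $\mathcal Y$ is *Pareto optimal* if no other point of $\mathcal Y$ has variance at most as large and mean at least as large. It is an *SOP* if it minimizes $V-\lambda E$ over $\mathcal Y$ for some $\lambda>0$. It is *embedded at $c$* if it attains

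$$Q(c)=\min_{(V,E)\in\mathcal Y}\big[V+(c-E)^2\big].$$

We denote the SOPs by $\mathcal Y_P$ and the embedded points by $\mathcal Y_Q$. Points of $\mathcal Y_Q\setminus\mathcal Y_P$ are *spurious*. The *surviving set* is

$$\mathcal K=\{V/V_{\rm top}:(V,E)\in\mathcal Y_P\}.$$

The parameters of [10] are $\mu=1/\lambda$ and $\gamma=2c$. The identity

$$V+(x-E)^2-\lambda x=V-\lambda E-\lambda^2/4+(x-E-\lambda/2)^2 \tag{3.1}$$

shows that a minimizer of $V-\lambda E$ is embedded at $E+\lambda/2$. This is the embedding theorem of [6, 11].

The next lemma uses two known devices: removing the surplus above the target (compare [3]), and randomizing with early Brownian noise (compare [9]).

**Lemma 3.2.** *The following hold in every market.*

*(a) For $c\ge0$ we have $Q(c)=\inf_u\mathbb E(c-B)_+^2$. A point embedded at $c>0$ has $E<c$, and a point embedded at $c\le0$ equals $(0,0)$.*

*(b) Every embedded point is Pareto optimal. If points embedded at $c_1$ and $c_2$ have $V_1<V_2$, then $c_1\le c_2$.*

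*(c) $V_{\rm top}>0$, and every number in $(0,V_{\rm top})$ is the variance of an embedded point.*

*(d) $\mathcal K\subseteq[0,1]$, and the closure of $\mathcal K$ contains $0$ and $1$.*

*Proof.* (a) Halting sales when the cash reaches $c\ge0$ replaces $B$ by $\min(B,c)$. This proves the formula, and shows that $\mathbb E(B-c)_+^2\to0$ along any minimizing sequence.

The integral in (2.2) falls below any positive level with positive probability. Hence $Q(c)>0$ for $c>0$. Since $(c-B)_+^2\le c(c-B)_+$, an embedded point has $c-E\ge Q(c)/c>0$. For $c\le0$, use $\mathbb E(B-c)^2\ge c^2+\mathbb EB^2$.

(b) Since $Q(c)>0$ for $c>0$, the only point of $\mathcal Y$ with zero variance is $(0,0)$. This point is therefore Pareto optimal. For $c>0$, part (a) gives

$$Q(c)\le V'+(c-E')_+^2\qquad\text{for all }(V',E')\in\mathcal Y.$$

If $(V',E')$ dominated a point $(V,E)$ embedded at $c$, then, since $E<c$, the right side would be less than $V+(c-E)^2=Q(c)$. This proves Pareto optimality. Hence $V_1<V_2$ implies $E_1<E_2$, and adding the two optimality inequalities gives $(c_2-c_1)(E_2-E_1)\ge0$.

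(c) Since $E_{\rm top}>0$, we have $V_{\rm top}>0$. We claim that the compact set $\{(E,V+E^2):(V,E)\in\mathcal Y\}$ is convex.

Setting a strategy to zero on $[0,\varepsilon]$ changes its cash by $o(1)$ in $L^2$ as $\varepsilon\to0$. Given two strategies which vanish there, follow the first on the event $O_n$ that the fractional part of $nW(\varepsilon)$ is below $1/2$, and the second otherwise. By the Riemann–Lebesgue lemma, $\mathbb E[1_{O_n}Y]\to\mathbb EY/2$ for every integrable $Y$. Both moments therefore converge to their averages, which proves the claim.

The lower boundary of this set is a continuous convex function on $[0,E_{\rm top}]$. Along it the variance runs continuously from $0$ to $V_{\rm top}$. At each interior point there is a supporting line, of slope $2c$ say, and the point is embedded at $c$.

(d) Pareto points have $V\le V_{\rm top}$. Comparison with $(0,0)$ and with $(V_{\rm top},E_{\rm top})$ shows that an SOP satisfies $V\le\lambda E_{\rm top}$ and $E\ge E_{\rm top}-V_{\rm top}/\lambda$. Let $\lambda\to0$ and $\lambda\to\infty$. ∎

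**Remark 3.1 (Meaning of $\mathcal K$).** Each number in $(0,1)$ is the rescaled variance of exactly one Pareto point, and that point is embedded. The test of [10, Theorem 4.7] keeps the point if and only if the number belongs to $\mathcal K$.

We will pass from value functions to MV points as follows.

**Lemma 3.3.** *Let $Y_n\subset\mathbb R^2$ be nonempty and compact. Suppose that $Q_n(x)=\min_{Y_n}[V+(x-E)^2]$ converges pointwise to a finite function $q$. Then the convergence is locally uniform. Moreover, let $x_n\to x$, let $(V_n,E_n)$ attain $Q_n(x_n)$, and put $\lambda_n=2(x_n-E_n)$.*

*(a) If $q$ is differentiable at $x$, then $E_n\to x-q'(x)/2$ and $V_n\to q(x)-q'(x)^2/4$.*

*(b) If each $(V_n,E_n)$ minimizes $V-\lambda_nE$ over $Y_n$, then $q$ is differentiable at $x$.*

*Proof.* The functions $Q_n(x)-x^2$ are concave, so they converge locally uniformly. We have

$$Q_n(y)\le Q_n(x_n)+\lambda_n(y-x_n)+(y-x_n)^2.$$

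Taking $y=x_n\pm1$ bounds $\lambda_n$. Each limit point $\lambda$ satisfies $q(y)\le q(x)+\lambda(y-x)+(y-x)^2$. In case (a) this forces $\lambda=q'(x)$. In case (b), identity (3.1) also gives $q(y)\ge q(x)+\lambda(y-x)$, and the two bounds imply differentiability. ∎

## 4. Linear Permanent Impact

**Lemma 4.1.** *If $h(u)=\kappa u$, the $L^2$ closure $\mathcal B$ of the set of attainable $B$ is convex.*

*Proof.* Take strategies $u_1,u_2$ with cash $B_1,B_2$, and put

$$g_i(t)=e^{-\kappa\int_0^tu_i},\qquad g=\frac{g_1+g_2}{2},\qquad \theta=\frac{g_1}{g_1+g_2},\qquad u=\theta u_1+(1-\theta)u_2.$$

Then $g'=-\kappa ug$, so $g(t)=\exp(-\kappa\int_0^tu)$. We have $\int_0^Tu\le\alpha$. For $\kappa>0$ this follows from $g(T)\ge e^{-\kappa\alpha}$, and for $\kappa=0$ from $\theta=1/2$.

We now use the standard chattering construction. Let $u^n(t)=u_1(t)$ when the fractional part of $nt$ is below $\theta(t)$, and $u^n(t)=u_2(t)$ otherwise. On each path $\theta$ is continuous, so the indicator of the first case converges weak-$*$ to $\theta$ in $L^\infty(0,T)$. Hence $\int_0^tu^n\to\int_0^tu$ uniformly, and the integral (2.1) for $u^n$ converges to

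$$\int_0^TMg\,\big[\theta u_1f(t,u_1)+(1-\theta)u_2f(t,u_2)\big]\,dt=\frac{B_1+B_2}{2}.$$

Halting $u^n$ when the inventory runs out removes a volume tending to zero, so the limit is unchanged. By (2.2) the convergence holds in $L^2$. Thus $\mathcal B$ is closed and midpoint convex. ∎

**Theorem 4.2.** *If $h$ is linear, then in every market each embedded point other than $(0,0)$ is an SOP. In particular $(0,1)\subseteq\mathcal K$.*

*Proof.* Let $(V_*,E_*)$ be embedded at $c>0$. By Lemma 4.1, minimizing sequences converge in $L^2$ to the projection $B_*$ of the constant $c$ onto $\mathcal B$. So $(V_*,E_*)$ is the MV point of $B_*$, and $\mathbb E[(B_*-c)(B-B_*)]\ge0$ for every $B\in\mathcal B$. Therefore

$$\operatorname{Var}B\ge V_*+2\operatorname{Cov}(B_*,B-B_*)\ge V_*+2(c-E_*)(\mathbb EB-E_*).$$

By Lemma 3.2(a), $\lambda=2(c-E_*)$ is positive, so the point is an SOP. Lemma 3.2(c) gives the last statement. ∎

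Thus the nonlinearity of (2.3) cannot by itself produce a gap.

## 5. Reduction to a One Period Problem

A *normalization* of a market replaces $B$ by $X=(B-B_0)/e$, with constants $B_0$ and $e>0$. Hats denote quantities computed from $X$. Normalization preserves embedded points, SOPs and $\mathcal K$.

Let $Z$ be standard normal. We regard a nonempty compact set $\Gamma\subset[0,\infty)\times\mathbb R$ as a menu of payoffs $y+zZ$, and put

$$q_\Gamma(x)=\min_{(z,y)\in\Gamma}\mathbb E(x-y-zZ)_+^2. \tag{5.1}$$

Let $y_\Gamma$ be the largest $y$ in $\Gamma$, and $z_\Gamma$ the largest $z$ with $(z,y_\Gamma)\in\Gamma$.

**Definition 5.1.** The set $\Gamma$ is *realizable* if there are normalized markets, all with the given $h$ and $\bar u$, such that

$$\hat Q_n\to q_\Gamma\ \text{pointwise},\qquad \limsup\hat E_{{\rm top},n}\le y_\Gamma,\qquad \limsup\hat V_{{\rm top},n}\le z_\Gamma^2.$$

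A continuous $F:[0,1]\to\mathbb R$ is realizable if its graph is. We then write $q_F$ for (5.1).

Realizability is preserved by the maps $(z,y)\mapsto(z/\ell,(y-C)/\ell)$ with $\ell>0$.

**Lemma 5.2.** *Let $F:[0,1]\to\mathbb R$ be continuous, and let $\Gamma_n$ be realizable subsets of a fixed set $[0,C]\times(-\infty,C]$. Suppose that*

*(a) every $(z,F(z))$ is a limit of points of $\Gamma_n$;*

*(b) every finite subsequential limit $(z,y)$ of points of $\Gamma_n$ satisfies $z\le1$ and $y\le F(z)$.*

*Then $F$ is realizable.*

*Proof.* The expectation in (5.1) is continuous, nonincreasing in $y$, and at least $(x-y)_+^2$. Hence (a) gives $\limsup q_{\Gamma_n}(x)\le q_F(x)$ and bounds the minimizers. Then (b) gives $q_{\Gamma_n}(x)\to q_F(x)$.

Similarly $y_{\Gamma_n}\to\max F$, and every limit point of $z_{\Gamma_n}$ maximizes $F$. A diagonal choice of markets, using local uniform convergence, completes the proof. ∎

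### 5.1. A Market with Three Periods

Separate the cheapest linear part of $h$ by setting

$$\kappa_*=\inf_{0<u\le\bar u}\frac{h(u)}{u},\qquad k(u)=h(u)-\kappa_*u\ge0.$$

Choose constants $u_0,s>0$ and a continuous function $j(\tau,u)$ on $[0,1]\times[0,\bar u]$ which is nonincreasing in $u$. For small $\delta>0$, put $\rho=\sqrt\delta$ and define a market by

$$T=1,\quad \alpha=\delta u_0,\quad\sigma=s\delta,\quad
f(t,u)=\begin{cases}(1-\rho)e^{\delta j(t/\delta,u)},&0\le t<\delta,\\ 1-2\rho,&\delta\le t<1-\rho,\\ 1-\rho,&1-\rho\le t\le1.\end{cases} \tag{5.2}$$

There is a short opening period, a long period with a wider spread, and a short closing period.

An *opening schedule* is a measurable $w:[0,1]\to[0,\bar u]$ with $a(\tau)=u_0-\int_0^\tau w\ge0$. Its gain is

$$G(w)=\int_0^1\big[w\,j(\tau,w)-a\,k(w)\big]\,d\tau.$$

**Theorem 5.3.** *The closure $\Gamma$ of the set of pairs $(a(1),G(w)/s)$ is realizable, by the markets (5.2) as $\delta\to0$.*

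*Proof.* Normalize with $B_0=(1-\rho)\alpha-\kappa_*\alpha^2/2$ and $e=s\delta^2$. Below, $C$ is independent of $\delta$ and of the strategy.

*Step 1: a pathwise bound.* Put

$$H_*(t)=\kappa_*(\alpha-A(t))+\int_0^{t\wedge\delta}k(u).$$

Then $0\le H_*\le H$ and $H_*\le C\delta$. Let $f_0$ equal $1-\rho+\delta j$ in the opening period and $f$ afterwards, and let $W^*=\max_{[0,1]}|W|$. Since $|f-1|\le C\sqrt\delta$, expanding the exponentials gives

$$\big|fMe^{-H_*}-(f_0+\sigma W-H_*)\big|\le C\delta^{3/2}e^{W^*}. \tag{5.3}$$

Let $\overline W=\max_{[1-\rho,1]}W$ and $\Omega_\delta=\{2\sigma W^*\le\rho\}$. Then $\mathbb P(\Omega_\delta)\to1$. On $\Omega_\delta$, for every $t\ge\delta$,

$$f_0+\sigma W(t)-H_*(t)\le1-\rho+\sigma\overline W-\int_0^\delta k(u)-\kappa_*(\alpha-A(t)).$$

For small $\delta$ the right side is positive at every inventory level. Integrating it over all levels from $A(\delta)$ down to zero therefore gives an upper bound, even if shares are discarded. Integration by parts gives

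$$\int_0^\delta u(t)\Big(\int_0^tk(u)\Big)dt+A(\delta)\int_0^\delta k(u)=\int_0^\delta A\,k(u)\,dt.$$

Write $w(\tau)=u(\delta\tau)$, so that $A(\delta\tau)=\delta a(\tau)$. On $\Omega_\delta$ we obtain

$$X\le G(w)/s+a(1)\overline W+u_0\max_{[0,\delta]}|W|+C\sqrt\delta\,e^{W^*}. \tag{5.4}$$

*Step 2: the lower bound on $\hat Q$.* Put $Z=(W(1)-W(\delta))/\sqrt{1-\delta}$. By (5.4),

$$X\le G(w)/s+a(1)Z+\zeta_\delta,$$

where $\zeta_\delta\in[0,\infty]$ does not depend on the strategy and tends to zero in probability. The pair $(a(1),G(w)/s)$ lies in $\Gamma$. It is determined by time $\delta$, and so is independent of $Z$.

Let $L=|x|+\max_\Gamma|y|+u_0|Z|$. For every strategy,

$$\mathbb E(x-X)^2\ge\mathbb E\big(x-G(w)/s-a(1)Z-\zeta_\delta\big)_+^2\ge q_\Gamma(x)-2\,\mathbb E[L\min(L,\zeta_\delta)].$$

The last term tends to zero, since $L^2$ is integrable and its law does not depend on $\delta$.

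*Step 3: the upper bound on $\hat Q$.* Follow a fixed opening schedule $w$ and wait until time $1-\rho$. Then sell the remainder at a rate $u_\delta$ which minimizes $k(u)/u$ on $[u_0\rho,\bar u]$. This takes time at most $\rho$.

Since $k(u_\delta)/u_\delta\to0$, we have $H-H_*=o(\delta)$. By (5.3),

$$X\to G(w)/s+a(1)W(1)\quad\text{in }L^2. \tag{5.5}$$

The target $B_0+ex$ is positive for small $\delta$. Lemma 3.2(a) and minimization over $w$ give $\limsup\hat Q(x)\le q_\Gamma(x)$.

*Step 4: the top point.* Let $R(t)=\int_0^tufe^{-H}$. This process is bounded, adapted and increasing, so $\mathbb EB=\mathbb E[M(1)R(1)]$. On each path, $R(1)$ is the mean cash of a deterministic strategy. Hence $E_{\rm top}$ is the supremum of the means of deterministic strategies.

For such a strategy, Step 1 with $M\equiv1$ gives $\mathbb EX\le G(w)/s+C\sqrt\delta$. Together with (5.5), this shows $\hat E_{\rm top}\to y_\Gamma$. It also shows that deterministic strategies with $\mathbb EX\ge\hat E_{\rm top}-\delta$ have $G(w)/s\ge y_\Gamma-o(1)$. By compactness of $\Gamma$, they have $a(1)\le z_\Gamma+o(1)$.

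For these strategies $B-\mathbb EB=\int_0^1(R(1)-R(t))\,dM(t)$ and $R(1)-R(t)\le A(t)$. Thus

$$\operatorname{Var}X\le e^{\sigma^2}\big(\delta u_0^2+a(1)^2\big)\le z_\Gamma^2+o(1).$$

Taking a maximizing sequence for each $\delta$ bounds $\hat V_{\rm top}$ as required. ∎

### 5.2. Arbitrary Rewards for Risk

**Theorem 5.4.** *If $h$ is not linear, every continuous $F:[0,1]\to\mathbb R$ is realizable, by markets of the form (5.2).*

*Proof.* By Lemma 5.2 and uniform approximation, we may assume $F\in C^2$.

The function $k$ is continuous, vanishes at zero, and is positive somewhere. Choose $0<u_-<u_+\le\bar u$ with $k(u_-)<k(u_+)$. Write

$$k(u_\pm)=k_0+k_1u_\pm,\qquad k_1>0,\qquad \Delta=u_+-u_-.$$

Take $u_0=u_+$, and take $s>0$ so small that $sF''\le k_1\Delta$. The formula

$$d(1-z)=k_1\Delta z-sF'(z) \tag{5.6}$$

then defines a continuous nonincreasing function $d$ on $[0,1]$. For $N>0$ set

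$$j(\tau,u)=N\psi(u)+k_0(\tau-1)+d(\tau),\qquad \psi(u)=\frac1{u+\frac12\operatorname{dist}(u,\{u_-,u_+\})}.$$

The function $\psi$ is continuous and decreasing, and

$$1-u\psi(u)\ge\tfrac12\psi(\bar u)\operatorname{dist}(u,\{u_-,u_+\}). \tag{5.7}$$

Write $G(w)=N\int_0^1w\psi(w)\,d\tau+G_0(w)$. The functional $G_0$ is bounded and does not depend on $N$.

First suppose that $w$ takes only the values $u_\pm$ and spends time $z$ at $u_-$. Then $w\psi(w)=1$ and $a(1)=\Delta z$. We have

$$\int_0^1a\,d\tau=u_0-\int_0^1(1-\tau)w\,d\tau,\qquad \int_0^1aw\,d\tau=\frac{u_0^2-a(1)^2}{2}.$$

Therefore

$$G_0(w)=-k_0u_0-\tfrac12k_1u_0^2+\tfrac12k_1\Delta^2z^2+\int_0^1w(\tau)d(\tau)\,d\tau. \tag{5.8}$$

Since $d$ is nonincreasing, the last integral is at most $u_-\int_0^1d+\Delta\int_0^{1-z}d$, with equality when $u_+$ is used first. By (5.6), the resulting bound on $G_0$ has derivative $s\Delta F'(z)$ in $z$. Hence, for a constant $C_0$,

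$$G_0(w)\le C_0+s\Delta F(z), \tag{5.9}$$

and equality is attained for every $z\in[0,1]$.

By Theorem 5.3, the closure $\Gamma_N$ of the set of pairs

$$\Big(\frac{a(1)}\Delta,\ \frac{G(w)-N-C_0}{s\Delta}\Big),$$

taken over all opening schedules, is realizable. It contains the graph of $F$, and both coordinates are bounded above uniformly in $N$.

It remains to check condition (b) of Lemma 5.2. Suppose the second coordinate stays bounded below along schedules $w_N$, with $N\to\infty$. Round $w_N$ pointwise to the nearer of $u_\pm$, obtaining $\tilde w_N$. This is an opening schedule because $u_0=u_+$. By (5.7), $\|w_N-\tilde w_N\|_{L^1}=O(1/N)$. Since $k$ is uniformly continuous, rounding changes $a(1)$ and $G_0$ by $o(1)$. Now $G(w_N)-N\le G_0(w_N)$, and (5.9) gives (b). ∎

**Remark 5.1 (Role of Nonlinearity).** The convex term $\frac12k_1\Delta^2z^2$ in (5.8) gives increasing returns to holding shares until the close. The time dependent spread adds a concave function of our choice. For linear $h$ we have $k\equiv0$, and the convex term is absent.

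## 6. Prescribing the Scalarization Optimal Points

**Theorem 6.1.** *Suppose that $h$ is not linear. Let $K\subseteq[0,1]$ be closed and contain $0$ and $1$, and let $\varepsilon>0$. There is a market of the form (5.2) whose surviving set $\mathcal K$ is within Hausdorff distance $\varepsilon$ of $K$.*

*Proof.* We may assume that $K=\{\xi_0,\dots,\xi_m\}$ is finite, with $0=\xi_0<\dots<\xi_m=1$. Define

$$D(\xi)=\xi^2+\tfrac32(\xi-\xi_i)(\xi_{i+1}-\xi),\qquad \xi_i\le\xi\le\xi_{i+1}.$$

This function has three properties:

- $D(\xi)\ge\xi^2$, with equality exactly on $K$.
- $D$ is strictly concave between consecutive points of $K$.
- $D(\xi)+\xi^2$ is strictly convex and Lipschitz on $[0,1]$.

By the third property, the minimum

$$P(\theta)=\min_{0\le\xi\le1}\big[D(\xi)+(\theta-\xi)^2\big]$$

is attained at a unique point $\xi(\theta)$, and $\xi(\cdot)$ maps $\mathbb R$ onto $[0,1]$. Uniqueness implies that $P$ is differentiable, with $P'(\theta)=2(\theta-\xi(\theta))$.

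*Step 1: the markets.* For $b>0$, let $F_b(z)=bz^2-b^3D(z^2)$. Fix $\theta$, and put $x=1/(2b)+b\theta$ and $\xi=z^2$. As $b\to0$, uniformly in $z\in[0,1]$,

$$\mathbb E\big(x-F_b(z)-zZ\big)^2=\frac1{4b^2}+\theta+b^2\big[D(\xi)+(\theta-\xi)^2\big]+O(b^4).$$

For small $b$, taking the positive part lowers the left side by at most $\mathbb E(Z-1/(4b))_+^2=o(b^2)$. Hence

$$q_{F_b}\Big(\frac1{2b}+b\theta\Big)=\frac1{4b^2}+\theta+b^2P(\theta)+o(b^2). \tag{6.1}$$

Let $b=1/n$. By Theorem 5.4, we can choose the $n$th normalized market so that

$$|\hat Q_n-q_{F_b}|\le b^3\ \text{on }[0,1/b],\qquad \hat E_{{\rm top},n}\le2b,\qquad \hat V_{{\rm top},n}\le1+b. \tag{6.2}$$

*Step 2: the embedded points.* Describe MV points by coordinates $(\chi,\xi)$, where

$$\hat E=b\xi,\qquad \hat V=\xi+b^2\chi.$$

For $x=1/(2b)+b\theta$ and $\lambda=1/b+b\Lambda$ we have the exact identities

$$\hat V+(x-\hat E)^2=\frac1{4b^2}+\theta+b^2\big[\chi+(\theta-\xi)^2\big],\qquad \hat V-\lambda\hat E=b^2(\chi-\Lambda\xi).$$

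Thus embedding and scalarization keep their form, with parameters $\theta$ and $\Lambda>-1/b^2$. By (6.1) and (6.2), the minimum of $\chi+(\theta-\xi)^2$ in the $n$th market converges to $P(\theta)$.

Let $\theta^n\to\theta$. Lemma 3.3(a) shows that points embedded at $\theta^n$ satisfy

$$(\chi^n,\xi^n)\to\big(D(\xi(\theta)),\xi(\theta)\big),\qquad \hat V^n\to\xi(\theta). \tag{6.3}$$

In particular, every $(D(\xi),\xi)$ with $\xi\in[0,1]$ is a limit of embedded points. Taking $\xi=1$, and using Lemma 3.2(b) and (6.2), gives $\hat V_{{\rm top},n}\to1$.

*Step 3: limits of SOP variances lie in $K$.* Suppose that SOPs satisfy $\hat V^n\to v\in(0,1)$ along a subsequence. Let $\Lambda^n$ be their scalarization parameters. By (3.1), they are embedded at $\theta^n=\xi^n+\Lambda^n/2$.

Choose $\theta',\theta''$ with $\xi(\theta')<v<\xi(\theta'')$. By (6.3) and Lemma 3.2(b), eventually $\theta'\le\theta^n\le\theta''$. Along a further subsequence $\theta^n$ converges. Then $(\chi^n,\xi^n)\to(D(v),v)$, and $\Lambda^n$ has a finite limit $\Lambda$. Comparison with the embedded points of Step 2 gives

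$$D(v)-\Lambda v\le D(\xi)-\Lambda\xi\qquad\text{for all }\xi\in[0,1].$$

This is impossible where $D$ is strictly concave. Hence $v\in K$.

*Step 4: every point of $K$ is such a limit.* Fix $i$, and let $(\chi^n,\xi^n)$ be an SOP for $\Lambda=2\xi_i$. Comparison with points converging to $(D(\xi_i),\xi_i)$ gives

$$\limsup_n\,(\chi^n-2\xi_i\xi^n)\le-\xi_i^2. \tag{6.4}$$

By (6.2) we have $\xi^n\le2$, so $\chi^n$ is bounded above. Since $\xi^n+b^2\chi^n=\hat V^n\ge0$, the sequence $\xi^n$ is also bounded below.

These points are embedded at the bounded parameters $\xi^n+\xi_i$. By (6.3), every subsequence has a further subsequence converging to some $(D(\xi),\xi)$. Inequality (6.4) and $D(\xi)\ge\xi^2$ give $(\xi-\xi_i)^2\le0$. Therefore $\hat V^n\to\xi_i$.

Since $\hat V_{{\rm top},n}\to1$, Steps 3 and 4 show that the surviving sets converge to $K$ in Hausdorff distance. ∎

Theorem 4.2 and the case $K=\{0,1\}$, together with Remark 3.1, give the following dichotomy.

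**Corollary 6.2.** *For $h$ as in §2, the following are equivalent.*

*(a) $h$ is linear.*

*(b) In no market is there a spurious point other than $(0,0)$.*

*(c) There is $\varepsilon>0$ such that the closure of $\mathcal K$ has Lebesgue measure at least $\varepsilon$ in every market.*

**Remark 6.1 (Significance of Theorem 6.1).** By Lemma 3.2(d), the theorem identifies all closed Hausdorff limits of surviving sets. Its conclusion holds however small the departure of $h$ from linearity. It concerns which points are removed, and does not assert that they are far from the boundary of the convex hull. Indeed, the frontiers constructed in the proof are nearly straight over most of their variance range.

## 7. Power Law Impact: an Example

The temporary impact in §5.2 was designed to handle arbitrary $h$. For power laws, including square root permanent impact, the family (2.3) suffices.

**Theorem 7.1.** *Let $h(u)=\kappa u^p$, with $\kappa,p>0$ and $p\ne1$. Fix $\beta>0$ and $\varepsilon>0$. There is a market in which $f$ has the form (2.3) in each of three periods, with period dependent $\kappa_s$ and $\kappa_t\ge0$, and*

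$$\mathcal K\subseteq[0,\varepsilon]\cup[1-\varepsilon,1].$$

*Proof.* We first realize a function with exactly two maximizers, one of them at zero. In both cases below, $d$ is an arbitrary constant, the market (5.2) has the required form, and we apply Lemma 5.2 as $u_0\to0$. Write $z=a(1)/u_0$.

*The case $p>1$.* Here $k=h$. Take $s=u_0^p$ and $j\equiv d\,u_0^p$, and put $\nu=1+1/p$. Jensen's inequality gives

$$\int_0^1aw^p\,d\tau\ge\Big(\int_0^1a^{1/p}w\,d\tau\Big)^p=u_0^{p+1}\nu^{-p}(1-z^\nu)^p.$$

Equality holds when $a^{1/p}w$ is constant. That schedule has $w\le u_0z^{-1/p}$, so it is admissible for fixed $z>0$ and small $u_0$. Hence

$$F(z)=d(1-z)-\kappa\nu^{-p}(1-z^\nu)^p$$

is realizable.

Let $\Phi(z)=1-(1-z^\nu)^p$. Its derivative is strictly log-concave on $(0,1)$ and vanishes at both ends. Thus $z\Phi'-\Phi$ first increases from $0$ and then decreases to $-1$. It follows that $\Phi(z)/z$ has a unique maximizer $z_1>0$. For $d=\kappa\nu^{-p}\Phi(z_1)/z_1$, the maximizers of $F$ are exactly $0$ and $z_1$.

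*The case $p<1$.* Take $s=u_0$ and $j(u)=u_0(d-u^\beta)$, and put

$$m(y)=\inf_{0<u\le\bar u}\big[u^\beta+y\,k(u)/u\big].$$

Integrating over inventory levels gives

$$G(w)/u_0^2\le F(z):=d(1-z)-\int_z^1m(y)\,dy.$$

Since $k(u)/u\to\infty$ as $u\to0$, the minimizing rates for $y\in[z,1]$ are bounded away from zero when $z>0$. Selling at piecewise constant approximations to these rates takes time $O(u_0)$. The bound is therefore approached for small $u_0$, and $F$ is realizable.

The function $m$ is nondecreasing, is positive on $(0,1]$, and has $m(0+)=0$. So $F$ is convex and not affine. Choose $d$ with $F(0)=F(1)$. The maximizers are then exactly $0$ and $z_1=1$.

*The gap.* In both cases, subtract a constant so that $\max F=0$. Changing $d$ shows that $F_\eta(z)=F(z)+\eta z$ is realizable for every $\eta>0$. Write $q=q_{F_\eta}$ and

$$v(x,z)=\operatorname{Var}\big[(x-F_\eta(z)-zZ)_+\big]\le z^2.$$

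Fix a small $\varepsilon_0>0$, and let $I=[\varepsilon_0,z_1^2-\varepsilon_0]$. We claim that, for small $\eta$,

$$v(x,z)\notin I\quad\text{whenever }x\ge0\text{ and }z\text{ attains }q(x). \tag{7.1}$$

Otherwise, take counterexamples with $\eta\to0$. They have $z^2\ge\varepsilon_0$, and comparison with the choice $z=0$ gives

$$\mathbb E(x-F_\eta(z)-zZ)_+^2\le x^2.$$

Thus $x>0$, and Jensen's inequality gives $F_\eta(z)\ge0$. Hence $z\to z_1$ and $F_\eta(z)\to0$. Moreover $x\to\infty$, because $\mathbb E(x-z_1Z)_+^2>x^2$ for every finite $x\ge0$. But then $v(x,z)\to z_1^2$, a contradiction.

Fix $\eta$ so small that (7.1) holds and every maximizer of $F_\eta$ has $z^2<z_1^2+\varepsilon_0$. These maximizers satisfy $z\ge z_1$, since $F_\eta(z)\le\eta z$ with equality at $z_1$. Take markets realizing $F_\eta$.

If $q$ is differentiable at $x$ and $z$ attains $q(x)$, then $q'(x)=2\mathbb E(x-F_\eta(z)-zZ)_+$. By Lemma 3.3(a), the variances of points embedded at $x_n\to x$ then converge to $v(x,z)$.

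As $x\to\infty$, the expectation defining $q$ equals $x^2-2xF_\eta(z)+O(1)$. Its minimizers therefore approach the maximizers of $F_\eta$. Since $q(x)-x^2$ is concave, we can choose a large differentiability point $x_1$ at which $v(x_1,z)>z_1^2-\varepsilon_0$ for a minimizer $z$. For large $n$, points embedded at $x_1$ have variance above $I$, and

$$|\hat V_{{\rm top},n}-z_1^2|<\varepsilon_0. \tag{7.2}$$

Suppose that infinitely many of the markets have an SOP with variance in $I$. Embed it at $x_n=\hat E_n+\lambda_n/2$. By Lemma 3.2(b), eventually $x_n\le x_1$. Also eventually $x_n\ge0$, for otherwise Lemma 3.2(a) gives

$$\hat V_n\le\hat Q_n(x_n)\le\hat Q_n(0)\to q(0)=0.$$

So a subsequence converges to some $x\in[0,x_1]$, and $q$ is differentiable there by Lemma 3.3(b). The variances then converge to $v(x,z)$, contradicting (7.1).

Thus, for large $n$, no SOP has variance in $I$. By (7.2), the theorem follows when $\varepsilon_0$ is small enough. ∎

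## 8. Conclusion

The test of [10] extracts the scalarization optimal points from the embedded frontier. In the execution model of §2, every embedded point is Pareto optimal, and the permanent impact function decides what can be guaranteed about the test. With linear impact, it can be omitted for every positive target. With any nonlinear impact and time varying liquidity, no fixed share of the variance range is guaranteed to survive, and every closed pattern containing the two endpoints can be approximated.

All our examples use a change in liquidity during the trading period. It remains open whether nonlinear permanent impact can produce a gap when the temporary impact is nonincreasing in the rate and independent of time.

## REFERENCES

[1] R. Almgren. Optimal trading with stochastic liquidity and volatility. *SIAM Journal on Financial Mathematics*, 3:163–181, 2012.

[2] G. Curato, J. Gatheral, and F. Lillo. Optimal execution with nonlinear transient market impact. arXiv:1412.4839, 2014.

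[3] D.M. Dang and P.A. Forsyth. Better than pre-commitment mean-variance portfolio allocation strategies: a semi-self-financing Hamilton-Jacobi-Bellman equation approach. *European Journal of Operational Research*, 250:827–841, 2016.

[4] D.M. Dang, P.A. Forsyth, and Y. Li. Convergence of the embedded mean-variance optimal points with discrete sampling. *Numerische Mathematik*, 132:271–302, 2016.

[5] G. Huberman and W. Stanzl. Price manipulation and quasi-arbitrage. *Econometrica*, 72:1247–1275, 2004.

[6] D. Li and W.L. Ng. Optimal dynamic portfolio selection: multiperiod mean-variance formulation. *Mathematical Finance*, 10:387–406, 2000.

[7] J. Lorenz and R. Almgren. Mean-variance optimal adaptive execution. *Applied Mathematical Finance*, 18:395–422, 2011.

[8] G. Palmari, F. Lillo, and Z. Eisler. Optimal execution with deterministically time varying liquidity: well posedness and price manipulation. arXiv:2410.04867, 2024.

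[9] L. Pfeiffer. Numerical methods for mean-field-type optimal control problems. *Pure and Applied Functional Analysis*, 1, 2016.

[10] S.T. Tse, P.A. Forsyth, and Y. Li. Preservation of scalarization optimal points in the embedding technique for continuous time mean variance optimization. *SIAM Journal on Control and Optimization*, 52:1527–1546, 2014. Numbering follows the version of July 11, 2013.

[11] X.Y. Zhou and D. Li. Continuous-time mean-variance portfolio selection: a stochastic LQ framework. *Applied Mathematics and Optimization*, 42:19–33, 2000.
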